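\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\vec}{\bm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\operatorname{\mathbf{PA}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\err}{\operatorname{err}}

\title{Quantitative $d$-Separation:\\ A Sharp Square-Root Law for Sensitivity to Distribution Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction model is protected from a distribution shift when its inputs $d$-separate the label from the shift. With hidden variables this is often impossible, and we need to know how much dependence the remaining active paths can carry. Here we bound this dependence for arbitrary DAGs, conditioning sets and mixing functions. The bound is a sum over active paths, in which an edge that transmits with probability $\alpha\le 1/2$ contributes a factor of $2\sqrt{\alpha(1-\alpha)}$. The factor is optimal. We determine the worst case for a single path within a factor of two, find the exact threshold on regular trees, and show that the known information-percolation bounds have no extension to general conditioning. The square-root law also holds for any mechanisms that are weak in total variation, uniformly in the size of a bounded-degree network and of its state spaces.
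\end{abstract}

\section{Introduction}
Causal approaches to distribution shift represent the environment by a context variable $M$ in a graphical model. If the features $\vec X$ block every path from $M$ to the label $Y$, then $\Pr(Y\mid\vec X)$ is the same in all environments. This guarantee is attractive because it needs only the graph.

Unfortunately, the guarantee disappears as soon as one path is active. The $d$-separation criterion treats a direct edge and a long chain of faint influences alike. When the causes and effects of $Y$ are measured only through proxies, every feature set may leave some path active, and the criterion cannot rank them.

\paragraph{The Strength of Active Paths}
Mazaheri, Mastakouri, Janzing and Hardt \cite{cis} proposed ranking feature sets by their \textbf{context sensitivity} $\I(Y:M\mid\vec X)$. They studied it in a model where each edge either transmits its input or drops it, by computing the probability that a whole path transmits. Their analysis forbids edges among the hidden variables and among the proxies, and its guarantees for mixed proxies need the mixing to be invertible. They raise weak edges between hidden variables and non-invertible mixing as directions for further work.

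Behind both directions is a basic question about graphical models: \emph{given the strength of each edge, how dependent can two variables be after conditioning on a third set?} The natural guess is the probability that the transmitting edges $d$-connect them. Such percolation bounds are known without conditioning \cite{es,pw17} and for networks with one hidden layer \cite{ab,pw20}.

\paragraph{Contributions}
We show that this guess is false in general and find the law that replaces it. Dependence can cross a path that does not transmit. It is enough that the observations have two explanations, each of which uses half of the edges. We prove that nothing worse can happen.

Theorem~\ref{thm:main} bounds conditional dependence in every DAG by a sum over active paths. An edge with transmission probability $\alpha$ contributes at most
\[
z(\alpha):=\begin{cases}2\sqrt{\alpha(1-\alpha)}&\text{if }\alpha\le 1/2,\\ 1&\text{if }\alpha>1/2,\end{cases}
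\]
and each accurate proxy along the path contributes a similar factor. There is no assumption of sparsity, invertibility, positivity or faithfulness.

Theorems~\ref{thm:path} and~\ref{thm:tree} show that $z$ is optimal for bounds based on active paths. A chain of edges that each fail half of the time can carry essentially a full bit over any distance. On a $d$-ary tree, the threshold for long-range dependence is $d\,z(\alpha)=1$, so $\alpha\approx 1/(4d^2)$, while percolation would predict $1/d$. Inflating the percolation probability does not repair the guess (Corollary~\ref{cor:perc}).

Theorem~\ref{thm:weak} removes the dropout structure. It gives the square-root law for any Bayesian network, with edge strength measured in total variation. As a consequence, in a weakly coupled network of bounded degree, $\mathrm{poly}(1/\varepsilon)$ nearby features determine the prediction up to average error $\varepsilon$, whichever variables are hidden.

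\section{Related Work}
Graphical conditions for exact invariance go back to selection diagrams \cite{pb}, and have recently been developed for stable blankets with hidden variables \cite{ksp,xiang}. We study what remains when these conditions fail.

Evans and Schulman \cite{es} bounded the information leaving a source by a sum over directed paths. Polyanskiy and Wu \cite{pw17} strengthened this to a percolation probability, and Makur and Singh \cite{ms} gave a version for Doeblin coefficients. These results do not cover paths opened by conditioning. Abbe and Boix-Adser\`a \cite{ab} and Polyanskiy and Wu \cite{pw20} proved conditional percolation bounds for independent hidden variables with one layer of noisy observations. Within their scope, percolation bounds are stronger than ours. We show that they cannot be extended to all DAGs.

Decay of conditional dependence is also known for particular structures, including filtering in mixing Markov processes \cite{bk} and locally corrupted high-temperature Gibbs states \cite{zg}. Other refinements of $d$-separation compare partial correlations in Gaussian models \cite{cr}, bound dependence by the entropy of a bottleneck \cite{fink}, or add up errors in approximate independence statements \cite{kenig}. To our knowledge, no earlier bound multiplies edge strengths along active paths for general DAGs and conditioning sets.

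Our proofs borrow several ideas. Comparing two independent copies of a Markov field is due to van den Berg \cite{vdb}. The quantity $z$ is the Bhattacharyya parameter of coding theory, and paths with half of their edges faulty govern the decoding of surface codes \cite{dklp}. Relaying biased secret bits by announcing parities was studied by Leverrier and Garc\'ia-Patr\'on \cite{lg}, following entanglement percolation \cite{acl}. Our lower bounds reduce to this relay through public discussion in the sense of Maurer \cite{maurer}. The grouping of terms by connected components in Theorem~\ref{thm:weak} comes from cluster expansions \cite{fv}.

\section{Background}
\paragraph{General Notation}
All variables take finitely many values, and bold letters are sets of variables. Information $\I$ is measured in bits, $h$ is the binary entropy function, and $\TV$ is total variation distance. For a binary vector $\xi$, we write $\bar\xi$ for its complement.

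\paragraph{Causal Graphical Models}
A path in a DAG is \textbf{active} given $\vec C$ if none of its interior non-colliders is in $\vec C$ and each of its colliders has a directed path, possibly of length zero, to $\vec C$. Disjoint sets $\vec A,\vec B$ are \textbf{$d$-separated} by $\vec C$ if no active path joins them. Appendix~\ref{app:facts} lists the standard results we use.

\paragraph{Measuring Dependence}
For disjoint $\vec A,\vec B,\vec C$, the \textbf{conditional dependence} is
\[
\Delta(\vec A:\vec B\mid\vec C):=\frac12\sum_{a,b,c}\Pr(c)\,\bigl|\Pr(a,b\mid c)-\Pr(a\mid c)\Pr(b\mid c)\bigr|.
\]
Equivalently, it is the expected total variation between $\Pr(\vec B\mid\vec A,\vec C)$ and $\Pr(\vec B\mid\vec C)$.

\paragraph{Modeling Distribution Shift}
We collect all shifting mechanisms in one parentless vertex $M$, whose values are the environments. Our bounds will not depend on the distribution of $M$. They therefore control both context sensitivity and the cost of moving a model between environments.

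\begin{lemma}[Small dependence gives robustness]\label{lem:robust}
Suppose $Y$ has $n\ge2$ values and $\Delta(M:Y\mid\vec X)\le\varepsilon\le 1/2$ for every distribution of $M$. Then
\[
\I(Y:M\mid\vec X)\le\varepsilon\log(n-1)+h(\varepsilon).
\]
Furthermore, let two environments have laws $P,Q$ with $Q(x)\le\Gamma P(x)$ for all values $x$ of $\vec X$. For any loss in $[0,1]$, a Bayes rule for $P$ based on $\vec X$ has excess risk at most $2(1+\Gamma)\varepsilon$ under $Q$.
\end{lemma}

\section{Setting}
\subsection{Dropout with Arbitrary Mixing}
We use the dropout edges of \cite{cis}, on any DAG and with any structural functions.

\begin{definition}[Dropout model]
Each edge $e=(U,V)$ has a \textbf{switch} $\omega_e\in\{0,1\}$, which is on with probability $\alpha_e$, its \textbf{rate}. The edge delivers $V^{(U)}=U$ if the switch is on and a null symbol $\phi$ otherwise. Each vertex is given by
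\[
V=\mathcal T_V\bigl((V^{(U)})_{U\in\Pa(V)},\,N_V\bigr),
\]
where $\mathcal T_V$ is arbitrary and all switches and noise variables $N_V$ are independent.
\end{definition}

Rates may equal one, so every Bayesian network is a dropout model. A vertex that ignores all of its parents with some probability is modeled by collecting those parents in a new vertex, followed by one dropout edge.

\paragraph{Proxies}
Fix $\vec A,\vec B,\vec C$. We may declare a vertex $U$ outside these sets \textbf{proxied} if it has a child $V\in\vec C$, along an edge of rate one, with the following property. The noise $N_V$ contains a bit $\omega_U$, independent of all other switches and noise, such that $U$ equals a fixed function of $V$ whenever $\omega_U=0$. We count $\omega_U$ as a further switch. Its rate $\alpha_U$ is the probability that the proxy fails. For both kinds of switch, ``on'' means that dependence may pass.

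\paragraph{Visible Switches}
We may declare a switch \textbf{visible} if its value is a function of $\vec C$. This holds for an edge into $V\in\vec C$ when the delivered values can be read back from $V$, as for the separable proxies of \cite{cis}. Both declarations are optional.

\subsection{Dependence without Transmission}\label{sec:or}
Let $A$ and $B$ be independent fair bits, each joined to a common observed descendant $V$ by its own directed path of $j$ edges of rate $\alpha$. Every vertex other than $A,B$ equals $1$ if it is delivered a $1$, and equals $0$ otherwise. Put $a=\alpha^j$. The probabilities $\Pr(A,B,V=1)$ form the table
\[
\frac14\begin{pmatrix}0&a\\ a&2a-a^2\end{pmatrix}.
\]
A $2\times2$ table contributes twice the absolute value of its determinant, divided by its total mass, to $\Delta$. Hence
\[
\Delta(A:B\mid V)\ge\alpha^j/8,
\]
although the path from $A$ to $B$ transmits with probability only $\alpha^{2j}$. Either half of the path explains $V=1$, and the two explanations compete. A square root is therefore unavoidable, even with binary variables and a single observation.

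\section{Quantitative $d$-Separation}
\subsection{Routes and Their Reach}
\begin{definition}[Route]
A \textbf{route} is a path from $\vec A$ to $\vec B$ that is active given $\vec C$, together with a directed path from each collider to $\vec C$ that stops on first entering $\vec C$. We identify a route with its set of switches: those of all its edges, and those of the proxied non-colliders of the active path.
\end{definition}

\begin{definition}[Reach]
Let $S$ be a set of switches. Let $S_0$ be its visible switches and $S_1$ its other switches of rate below $1/2$. Write $p(\xi)$ for the probability that $S_1$ shows the pattern $\xi$. The \textbf{reach} of $S$ is
\[
\rho(S):=\prod_{s\in S_0}\alpha_s\sum_{\xi\in\{0,1\}^{S_1}}\min\{p(\xi),p(\bar\xi)\}.
\]
\end{definition}

Bounding each minimum by a geometric mean gives
\begin{equation}\label{eq:reach}
\rho(S)\le\prod_{s\in S_0}\alpha_s\prod_{s\in S\setminus S_0}z(\alpha_s).
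\end{equation}

\begin{theorem}[Quantitative $d$-separation]\label{thm:main}
In every dropout model, for all disjoint $\vec A,\vec B,\vec C$,
\[
\Delta(\vec A:\vec B\mid\vec C)\;\le\sum_{\text{routes }\pi}\rho(\pi)\;\le\sum_{\text{routes }\pi}\ \prod_{s\in\pi}z(\alpha_s).
\]
The routes may be replaced by any family of switch sets such that every route contains a member of the family.
\end{theorem}

When there are no routes, this is the soundness of $d$-separation. The last sentence lets us count a shared bottleneck only once.

The proof compares two explanations of the same observations. Draw $\vec C$ from its distribution. Given $\vec C$, draw two independent copies of the whole model, including the switches. Let $F$ be the set of switches that are on in at least one copy.

\begin{lemma}[Two explanations must cover a route]\label{lem:two}
$\Delta(\vec A:\vec B\mid\vec C)\le\Pr(F\text{ contains a route})$.
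\end{lemma}

The two copies can be correlated in complicated ways through $\vec C$. Each one alone, however, still has independent switches with the original rates.

\begin{lemma}[Covering is expensive]\label{lem:cover}
$\Pr(S\subseteq F)\le\rho(S)$ for every set $S$ of switches.
\end{lemma}

Theorem~\ref{thm:main} follows from these lemmas, a union bound, and Equation~\ref{eq:reach}, using $\alpha\le z(\alpha)$. All remaining proofs are in Appendix~\ref{app:proofs}.

\subsection{Feature Selection Implications}
With $(\vec A,\vec B,\vec C)=(M,Y,\vec X)$, Theorem~\ref{thm:main} and Lemma~\ref{lem:robust} certify the robustness of any feature set from the graph and the rates. The good and bad proxies of \cite{cis} have distinct roles in the bound. A proxy of a non-collider adds a switch to the routes through it, which lowers the product in Equation~\ref{eq:reach}. A proxy of a collider adds routes. An ambiguous proxy can do both.

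For instance, the path $M\to U\to Y$ with a proxy of $U$ has three switches: the two edges and the failure of the proxy. These are the three factors in Lemma~3 of \cite{cis}. In a general graph, visible switches keep their linear factor $\alpha$, and the others pay $z(\alpha)$.

\section{Parity Relays}
We now show that the bound is sharp. The main step makes each switch known at both ends of its edge while keeping it secret from the observer.

\subsection{Sharing a Switch}
\begin{definition}[Probed graph]
Let $\Hg$ be a DAG with edge rates, two distinguished vertices $A,B$, and a set $\vec X_0$ of other vertices that have no children. The \textbf{probed graph} $\Hg^*$ adds the following vertices, using edges of rate one.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Each $U\notin\vec X_0$ gets a child $R_U$, its \textbf{report}. A vertex of $\vec X_0$ is its own report.
\item Each $U\notin\vec X_0\cup\{A,B\}$ gets a child $R'_U$, its \textbf{check}. The other parents of $R'_U$ are the reports of the children of $U$ in $\Hg$.
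\end{enumerate}
The conditioning set $\vec X$ consists of $\vec X_0$ and all new vertices.
\end{definition}

\begin{figure}[h]
\centering
\begin{tikzpicture}[-latex,thick,
 hid/.style={circle,draw,minimum size=.85cm,inner sep=0pt},
 obs/.style={circle,draw,fill=black!10,minimum size=.85cm,inner sep=0pt}]
\node[hid] (a) at (0,0) {$A$};
\node[hid,dashed] (u1) at (3,0) {$U_1$};
\node[hid,dashed] (u2) at (6,0) {$U_2$};
\node[hid] (b) at (9,0) {$B$};
\node[obs] (r1) at (3,-1.5) {$R_{U_1}$};
\node[obs] (s1) at (4.5,-1.5) {$R'_{U_1}$};
\node[obs] (r2) at (6,-1.5) {$R_{U_2}$};
\node[obs] (s2) at (7.5,-1.5) {$R'_{U_2}$};
\node[obs] (rb) at (9,-1.5) {$R_B$};
\path (a) edge (u1) (u1) edge (u2) (u2) edge (b)
 (u1) edge (r1) (u2) edge (r2) (b) edge (rb)
 (u1) edge (s1) (u2) edge (s2) (r2) edge (s1) (rb) edge (s2);
\end{tikzpicture}
\caption{A probed chain, with the unused report $R_A$ omitted. Given the shaded vertices, only the top path is active.}\label{fig:probe}
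\end{figure}

Any path from $A$ to $B$ through a new vertex uses an edge whose tail is in $\vec X$, and is therefore blocked (see Figure~\ref{fig:probe}). All active paths lie in $\Hg$.

Each edge will carry a random token. The head reports the token if it arrives, and reports a random dummy otherwise. The report looks the same in both cases, but comparing it with the token held at the tail reveals the switch. Each check then announces the parity of the switches at its vertex.

To state what this achieves, give the edges of $\Hg$ independent bits $\xi_e$ with means $\min\{\alpha_e,1/2\}$. Let $b_U$ be the parity of the bits on the edges at $U$. Let $\err(\Hg)$ be the least probability of error in guessing $b_B$ from $(b_U)_{U\ne A,B}$.

\begin{lemma}[Parities relay dependence]\label{lem:relay}
Taking suprema over dropout models on $\Hg^*$,
\[
\sup\Delta(A:B\mid\vec X)\ge\err(\Hg),\qquad \sup\I(A:B\mid\vec X)\ge2\err(\Hg).
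\]
\end{lemma}

\subsection{Matching Lower Bounds}
In this subsection no switch is declared visible and no vertex is declared proxied.

\begin{theorem}[Reach is the strength of a path]\label{thm:path}
Let $\Hg$ be a path $\pi$ from $A$ to $B$, with any edge directions and any rates, and let $\vec X_0$ be its colliders. Then $\pi$ is the only route in $\Hg^*$, and
\[
\tfrac12\rho(\pi)\le\sup\Delta(A:B\mid\vec X)\le\rho(\pi),\qquad \sup\I(A:B\mid\vec X)\ge\rho(\pi).
\]
If $\pi$ has an even number $k$ of edges, all of rate $\alpha$, then $z(\alpha)^k/\sqrt{2k}\le\rho(\pi)\le z(\alpha)^k$.
\end{theorem}

Thus $z(\alpha)$ cannot be lowered in Theorem~\ref{thm:main} at any value of $\alpha$. If all rates are at least $1/2$, then $\rho(\pi)=1$ regardless of the length. Summing over routes also gives the correct threshold when there are exponentially many of them.

\begin{theorem}[The threshold on trees]\label{thm:tree}
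Let $\Hg_k$ be the complete $d$-ary tree of depth $k$, directed away from its root $M$, with edges of rate $\alpha\le1/2$ and a further edge of rate one from each leaf to $Y$. Let $\Delta_k$ be the supremum of $\Delta(M:Y\mid\vec X)$ over dropout models on $\Hg_k^*$, where $\vec X_0=\emptyset$. Then $\Delta_k\le(d\,z(\alpha))^k$. If $d\,z(\alpha)>1$, then $\limsup_k\Delta_k>0$.
\end{theorem}

One might still hope for a percolation bound in which edges are retained with probability $z(\alpha)$, or with some larger probability. None exists.

\begin{corollary}[Percolation does not bound conditional dependence]\label{cor:perc}
For every $\alpha\in(0,1)$ there is a sequence of dropout models, with binary label and all rates in $\{\alpha,1\}$, such that:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item $\I(Y:M\mid\vec X)\to1$.
\item For every $p<1$, if each edge of rate $\alpha$ is retained independently with probability $p$ and all other edges are kept, the probability that $M$ and $Y$ are $d$-connected given $\vec X$ tends to $0$.
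\end{enumerate}
\end{corollary}

\section{Arbitrary Weak Mechanisms}
A weak influence need not be a dropout. If $V$ is uniform on all of $n$ values except the value of its parent, then its conditional distributions differ by only $1/(n-1)$ in total variation. Yet they have no common component, so this edge has no dropout representation with rate below one.

Now take any Bayesian network with kernels $K_V$, and designate any set of edges as \textbf{weak}. Let $\W$ be the set of their heads. For each $V\in\W$, choose a kernel $\nu_V$ that does not use the weak edges into $V$, and put
\[
\delta_V:=\max_{u}\TV\bigl(K_V(\cdot\mid u),\nu_V(\cdot\mid u)\bigr),
\]
where $u$ ranges over the values of $\Pa(V)$. For $F\subseteq\W$, let $\G^F$ be the DAG in which weak edges are kept only if their head is in $F$. We call $F$ \textbf{connecting} if $\vec A$ and $\vec B$ are $d$-connected given $\vec C$ in $\G^F$.

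\paragraph{Blocks}
The \textbf{blocks} are the connected components of the moral graph of $\G^\emptyset$ after $\vec C$ is deleted. A vertex of $\W$ \textbf{touches} a block if it or one of its parents lies in that block. Two vertices of $\W$ are \textbf{adjacent} if they touch a common block.

A set $W\subseteq\W$ is \textbf{rooted} if each member is joined, through adjacent members, to a member touching the block of $Y$. Its \textbf{territory} $\Lambda(W)$ is the union of the block of $Y$ and the blocks that $W$ touches. Non-ancestors of $\vec A\cup\{Y\}\cup\vec C$ may be discarded before forming the blocks.

\begin{theorem}[The square-root law for all Bayesian networks]\label{thm:weak}
\leavevmode
\begin{enumerate}
\item For all disjoint $\vec A,\vec B,\vec C$,
\[
\Delta(\vec A:\vec B\mid\vec C)\le\sum_{F\text{ connecting}}\ \prod_{V\in F}\sqrt{8\delta_V}.
\]
\item Suppose that all $\delta_V\le\delta$, that each block is touched by at most $d$ vertices of $\W$, and that each vertex of $\W$ is adjacent to at most $d$ others. If every rooted set whose territory meets $\vec A$ has at least $k\ge1$ members, then
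\[
\Delta(\vec A:Y\mid\vec C)\le\bigl(16\,d\sqrt\delta\bigr)^k.
\]
\end{enumerate}
\end{theorem}

The second bound does not involve the number of vertices, the size of the blocks or the state spaces. Its exponent is optimal. The probed chain with an even number $k$ of edges of rate $\delta\le1/2$ satisfies the hypotheses with $d=2$, and Theorem~\ref{thm:path} gives dependence of order $\delta^{k/2}$ there.

The proof replaces switches by a signed expansion. For disjoint $W,Z\subseteq\W$, the \textbf{cell} $(W,Z)$ is the collection of all $F\subseteq\W$ that contain $W$ and avoid $Z$.

\begin{lemma}[Only connecting cells contribute]\label{lem:cells}
For any partition of the subsets of $\W$ into cells,
\[
\Delta(\vec A:\vec B\mid\vec C)\le\sum_{\substack{\text{cells }(W,Z)\\ \W\setminus Z\text{ connecting}}}\ \prod_{V\in W}\sqrt{8\delta_V}.
\]
\end{lemma}

With hidden variables, the Markov boundary of $Y$ can contain every observed variable. Theorem~\ref{thm:weak} shows that in a weakly coupled network only the nearby ones matter.

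\begin{corollary}[Feature selection is local]\label{cor:local}
Suppose every vertex has at most $t$ neighbors, and any two rows of its kernel are within $2^{-10}(t+1)^{-4}$ in total variation. Let $\vec X$ be any set of vertices other than $Y$, and let $\vec X_r$ be its members at undirected distance less than $2r$ from $Y$. Then $|\vec X_r|\le(t+1)^{2r}$ and
\[
\E\,\TV\bigl(\Pr(Y\mid\vec X),\Pr(Y\mid\vec X_r)\bigr)\le2^{-r}.
\]
\end{corollary}

The average over observations is essential. Let $U_0,\dots,U_k$ be independent fair bits, and let $V_i$ fire with probability $\delta$ if $U_{i-1}=U_i$ and never otherwise. Given that every $V_i$ fires, $U_0=U_k$. Hence our bounds cannot follow from a decay of correlations that holds for all observed values.

\section{Discussion}
We have bounded the dependence that survives when a conditioning set fails to $d$-separate. The bound is governed by the edges that two competing explanations can cover together, which gives the square root. It certifies the context sensitivity of feature sets in graphs with interacting hidden variables and non-invertible proxies.

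\paragraph{Scope of the Results}
Our bound is optimal in the worst case over graphs with given active paths. The matching constructions use edges that leave observed vertices, which $d$-separation ignores. Without such edges the exponent $1/2$ is still needed (Section~\ref{sec:or}), but we do not know the best constant. On a particular DAG, dependence can decay faster, and finding the exact exponent for each DAG remains open. We also do not know whether Theorem~\ref{thm:weak} holds with a sum over routes alone.

\appendix
\section{Additional Background}\label{app:facts}
\paragraph{Graphs}
In a Bayesian network, $d$-separation implies conditional independence, and deleting edges preserves $d$-separation. The moral graph joins any two vertices that lie in a common set $\{V\}\cup\Pa(V)$. If deleting $\vec C$ disconnects $\vec A$ from $\vec B$ in the moral graph, then $\vec C$ $d$-separates them \cite{lau}.

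\paragraph{Information Theory}
Neither $\Delta(\vec A:\vec B\mid\vec C)$ nor $\I(\vec A:\vec B\mid\vec C)$ increases when $\vec A$ is replaced by a function of $(\vec A,\vec C)$ and $\vec B$ by a function of $(\vec B,\vec C)$. This is data processing for each value of $\vec C$. Both quantities are continuous in the joint law on fixed finite state spaces.

We also use the bound of Alhejji and Smith \cite{as}. If $Y$ has $n$ values and two laws of $(Y,Z)$ are within $\varepsilon\le1-1/n$ in total variation, then their conditional entropies of $Y$ given $Z$ differ by at most $\varepsilon\log(n-1)+h(\varepsilon)$.

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:robust}}
\begin{proof}
The laws $\Pr(m,x,y)$ and $\Pr(m,x)\Pr(y\mid x)$ are at total variation distance $\Delta(M:Y\mid\vec X)$. Their conditional entropies of $Y$ given $(M,\vec X)$ differ by $\I(Y:M\mid\vec X)$. The first claim follows from \cite{as}.

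For the second, let $M$ be uniform on the two environments. Put $\tau_x=\TV(P(Y\mid x),Q(Y\mid x))$ when $Q(x)>0$. Substituting into the definition of $\Delta$ gives
\[
\varepsilon\ge\Delta(M:Y\mid\vec X)=\sum_{x:\,Q(x)>0}\frac{P(x)Q(x)}{P(x)+Q(x)}\,\tau_x\ge\frac{\E_Q[\tau_{\vec X}]}{1+\Gamma}.
\]
At each $x$, the conditional risk of any action differs by at most $\tau_x$ between the environments. An action that is optimal for $P$ is therefore within $2\tau_x$ of optimal for $Q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}
\begin{proof}
Let $P$ be the law of the whole model, and mark the second copy with primes. The two copies have joint law
\[
\widetilde P(\sigma,\sigma')=\frac{P(\sigma)P(\sigma')\,\mathbf 1[c=c']}{P(c)},
\]
where $c,c'$ are the values of $\vec C$ in $\sigma,\sigma'$. Under $\widetilde P$, the triple $(\vec A,\vec B,\vec C)$ has law $P(a,b,c)$ and the triple $(\vec A,\vec B',\vec C)$ has law $P(c)P(a\mid c)P(b\mid c)$. Their total variation distance is $\Delta(\vec A:\vec B\mid\vec C)$.

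Fix a set $f$ of switches that contains no route and a value $c$, and suppose that
\[
\mathcal E=\{F=f,\ \vec C=\vec C'=c\}
\]
has positive probability. It suffices to show that $(\vec A,\vec B)$ and $(\vec A,\vec B')$ have the same law given $\mathcal E$. Since $1/P(c)$ is constant on $\mathcal E$, we may compute this conditional law under $P\otimes P$.

First condition $P\otimes P$ on $F=f$ alone. This constrains each pair $(\omega_s,\omega'_s)$ separately, so the pairs remain independent of each other and of the remaining noise. Each pair is read by one vertex, and an edge outside $f$ delivers $\phi$ in both copies. The doubled variables $(V,V')$ therefore form a Bayesian network on the DAG $\G_f$ that keeps only the edges in $f$.

Let $\vec D$ be the set of proxied vertices whose switch is not in $f$. Each $U\in\vec D$ is a fixed function of its proxy in both copies. Conditioning on $\vec C=\vec C'=c$ is thus the same as conditioning on particular values of the doubled variables in $\vec C\cup\vec D$.

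We claim that $\vec C\cup\vec D$ $d$-separates $\vec A$ from $\vec B$ in $\G_f$. Suppose a path were active. Its non-colliders avoid $\vec C$, and those that are proxied have their switches in $f$. Each collider has a directed path in $\G_f$ to $\vec C\cup\vec D$. If that path ends in $\vec D$, it can be extended to the proxy in $\vec C$, because $f$ contains every edge of rate one. So $f$ would contain a route, a contradiction.

Consequently, $\vec A$ is independent of $(\vec B,\vec B')$ given $\mathcal E$. Exchanging the two copies preserves both $P\otimes P$ and $\mathcal E$, so $\vec B$ and $\vec B'$ have the same conditional law. Hence so do $(\vec A,\vec B)$ and $(\vec A,\vec B')$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
We may assume that all rates in $S$ are positive, since otherwise $\Pr(S\subseteq F)=0$. For $s\in S_1$ put $\lambda_s=(1-\alpha_s)/\alpha_s>1$, and define
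\[
g(\omega)=\prod_{s\in S_1}\lambda_s^{2\omega_s-1}.
\]
If $\omega$ shows the pattern $\xi$ on $S_1$, then $g(\omega)=p(\bar\xi)/p(\xi)$. Let
\[
\psi(\omega)=\Bigl(\mathbf 1[g(\omega)>1]+\tfrac12\mathbf 1[g(\omega)=1]\Bigr)\prod_{s\in S_0}\omega_s.
\]

Suppose $S\subseteq F$. Visible switches agree in the two copies, so those in $S_0$ are on in both. Also $\omega_s+\omega'_s\ge1$ for $s\in S_1$, which gives $g(\omega)g(\omega')\ge1$. Either one of these factors exceeds one or both equal one. In each case $\psi(\omega)+\psi(\omega')\ge1$.

Each copy has the original law, so
\[
\Pr(S\subseteq F)\le2\E\psi(\omega)=\prod_{s\in S_0}\alpha_s\Bigl(2\sum_{p(\xi)<p(\bar\xi)}p(\xi)+\sum_{p(\xi)=p(\bar\xi)}p(\xi)\Bigr)=\rho(S).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relay}}
\begin{proof}
Fix an integer $q$. For each edge $e=(U,V)$ of $\Hg$, the value of $U$ includes a fresh uniform token $T_e\in\mathbb Z_q$. If the edge transmits, $V$ accepts the token with probability $\min\{1,1/(2\alpha_e)\}$. The acceptance indicators $\xi_e$ are independent with means $\min\{\alpha_e,1/2\}$. The vertex $V$ forms an echo $\hat T_e$, which equals $T_e$ if $\xi_e=1$ and is a fresh uniform dummy otherwise. Put $\hat\xi_e=\mathbf 1[\hat T_e=T_e]$, and
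\[
\hat b_U=\sum_{e\text{ into }U}\xi_e+\sum_{e\text{ out of }U}\hat\xi_e\pmod2,
\]
where the sums run over edges of $\Hg$.

A vertex $U\notin\vec X_0$ stores its outgoing tokens and the pairs $(\xi_e,\hat T_e)$ of its incoming edges. Its report lists only the incoming echoes. Its check, if it has one, equals $\hat b_U$, which is a function of $U$ and the reports of its children. A vertex $U\in\vec X_0$ stores only its incoming echoes and $\hat b_U$. This defines a dropout model on $\Hg^*$ in which $\vec X$ consists of all echoes and the parities $(\hat b_U)_{U\ne A,B}$.

Adding a constant to both the token and the dummy of an edge preserves their law. It shifts that echo and leaves $\xi$ and $\hat\xi$ unchanged. The echoes are therefore uniform and independent of $(\xi,\hat\xi)$, and hence of all the parities. Since $\hat b_A$ is a function of $(A,\vec X)$ and $\hat b_B$ is a function of $(B,\vec X)$,
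\[
\Delta(A:B\mid\vec X)\ge\Delta(\hat b_A:\hat b_B\mid\vec X)=\Delta\bigl(\hat b_A:\hat b_B\mid(\hat b_U)_{U\ne A,B}\bigr),
\]
and likewise for $\I$. We have $\Pr(\hat\xi_e\ne\xi_e)\le1/q$. By continuity, as $q\to\infty$ the right side tends to the same expression with $b$ in place of $\hat b$.

Every edge has two ends, so the $b_U$ sum to zero modulo two. Given the other parities, $b_A$ and $b_B$ thus determine each other. Let $r$ be the conditional probability that $b_B=1$, so that $\err(\Hg)=\E\min\{r,1-r\}$. The limits of $\Delta$ and $\I$ are $\E[2r(1-r)]\ge\err(\Hg)$ and $\E h(r)\ge2\err(\Hg)$, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}
\begin{proof}
Active paths lie in $\Hg$, and the colliders of $\pi$ are in $\vec X$. So $\pi$ is the only route, and Theorem~\ref{thm:main} gives the upper bound.

The interior parities of a path determine the unordered pair $\{\xi,\bar\xi\}$, and its two members give opposite values of $b_B$. Hence
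\[
\err(\Hg)=\frac12\sum_\xi\min\{\Pr(\xi),\Pr(\bar\xi)\}=\frac12\rho(\pi),
\]
since coordinates of mean $1/2$ factor out of the sum. Lemma~\ref{lem:relay} gives both lower bounds.

For equal rates $\alpha\ge1/2$ we have $\rho(\pi)=z(\alpha)=1$. For $\alpha<1/2$, keeping only the patterns with $k/2$ ones gives
\[
\rho(\pi)\ge\binom{k}{k/2}\bigl(\alpha(1-\alpha)\bigr)^{k/2}\ge\frac{z(\alpha)^k}{\sqrt{2k}},
\]
where we used $\binom{k}{k/2}\ge2^k/\sqrt{2k}$. The upper estimate is Equation~\ref{eq:reach}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}
\begin{proof}
There are $d^k$ routes, one through each leaf, so Theorem~\ref{thm:main} gives $\Delta_k\le(d\,z(\alpha))^k$.

Suppose $d\,z(\alpha)>1$. Choose an even $\ell$ large enough that
\[
m:=d^\ell\binom{\ell}{\ell/2}\bigl(\alpha(1-\alpha)\bigr)^{\ell/2}\ge\frac{(d\,z(\alpha))^\ell}{\sqrt{2\ell}}>1,
\]
and let $k=n\ell$. Cut the tree part of each route into $n$ consecutive segments of $\ell$ edges. Call the route \emph{balanced} if $\xi$ has exactly $\ell/2$ ones on every segment.

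The number $N$ of balanced routes is generation $n$ of a Galton--Watson process with offspring mean $m$ and some finite variance $s^2$. Thus $\E N=m^n$ and $\operatorname{Var}N=s^2m^{n-1}(m^n-1)/(m-1)$, which gives
\[
\frac{\E N^2}{(\E N)^2}\le\kappa:=1+\frac{s^2}{m(m-1)}.
\]

Fix an optimal deterministic rule for guessing $b_Y$, and let $\mathcal E$ be the event that it errs. Flipping $\xi$ along a route $\pi$ changes $b_Y$ and preserves all the parities seen by the rule. It therefore exchanges $\mathcal E$ with its complement. If $\pi$ is balanced, the flip keeps it balanced and preserves the probability of $\xi$, because the last edge has mean $1/2$. So
\[
\Pr(\pi\text{ balanced},\ \mathcal E)=\tfrac12\Pr(\pi\text{ balanced}).
\]
Summing over routes gives $\E[N\mathbf 1_{\mathcal E}]=\E N/2$. By Cauchy--Schwarz,
\[
\err(\Hg_k)=\Pr(\mathcal E)\ge\frac{(\E N)^2}{4\,\E N^2}\ge\frac1{4\kappa}.
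\]
This does not depend on $n$, and Lemma~\ref{lem:relay} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:perc}}
\begin{proof}
Choose $j$ with $\alpha':=1-(1-\alpha)^j\ge1/2$. Take a directed chain of $k$ edges of rate $\alpha'$ from $M$ to $B$, and use the model from the proof of Lemma~\ref{lem:relay}. Here $\hat b_B$ is a function of $B$, so we can add the binary label $Y=\hat b_B$ as a child of $B$ along an edge of rate one. The chain has $\err=1/2$. That proof therefore gives $\I(Y:M\mid\vec X)\ge1-1/k$ for large $q$.

Now replace each edge of the chain by $j$ parallel two-edge paths, with rates $\alpha$ and $1$, whose middle vertices forward what they receive. The bundle delivers its input with probability $\alpha'$, so the law of $(M,Y,\vec X)$ is unchanged. Every active path from $M$ to $Y$ crosses all $k$ bundles. Under percolation, such a path survives with probability at most $(1-(1-p)^j)^k$, which tends to zero.
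\end{proof}

\subsection{Proof of Lemma~\ref{lem:cells}}
\begin{proof}
For $F\subseteq\W$, let $P_F$ be the law obtained by using $\nu_V$ on $\W\setminus F$ and $K_V$ elsewhere. It is a Bayesian network on $\G^F$, and the true law is $P=P_\W$.

\emph{Expansion.} For two configurations $\sigma,\sigma'$ of the vertices, write $K_V,\nu_V$ for the kernels evaluated at $\sigma$, and $K'_V,\nu'_V$ for their values at $\sigma'$. Put $D_V=K_VK'_V-\nu_V\nu'_V$. Expand $\prod_{V\in\W}(\nu_V\nu'_V+D_V)$ according to the set $F$ of vertices that contribute $D_V$, and sum within each cell. This gives
\[
P(\sigma)P(\sigma')=\sum_{(W,Z)}\mu_{W,Z}(\sigma,\sigma'),\qquad
\mu_{W,Z}=\prod_{V\in W}D_V\prod_{V\in Z}\nu_V\nu'_V\prod_{V\notin W\cup Z}K_VK'_V,
\]
where the last product includes the vertices outside $\W$.

\emph{Cancellation.} For a signed measure $\mu$ on pairs, define
\[
L\mu(a,b,c)=\mu(\vec A=a,\vec B=b,\vec C=\vec C'=c)-\mu(\vec A=a,\vec B'=b,\vec C=\vec C'=c).
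\]
The map $L$ is linear. For a law $Q$ we have $L(Q\otimes Q)=Q(a,b,c)Q(c)-Q(a,c)Q(b,c)$, which vanishes if $\vec A$ and $\vec B$ are independent given $\vec C$ under $Q$. Expanding each $D_V$ shows that
\[
\mu_{W,Z}=\sum_{J\subseteq W}(-1)^{|J|}\,P_{\W\setminus(Z\cup J)}\otimes P_{\W\setminus(Z\cup J)}.
\]
If $\W\setminus Z$ is not connecting, then neither is any subset of it, and so $L\mu_{W,Z}=0$. Write $\sum^*$ for a sum over the remaining cells.

For $P(c)>0$, let $\tau_c\in[0,1]$ be the total variation between $P(a,b\mid c)$ and $P(a\mid c)P(b\mid c)$. Then
\begin{equation}\label{eq:det}
P(c)^2\tau_c=\frac12\sum_{a,b}\bigl|L(P\otimes P)(a,b,c)\bigr|\le\sum\nolimits^*|\mu_{W,Z}|(\vec C=\vec C'=c).
\end{equation}

\emph{Separating the copies.} We have $|D_V|\le|K_V-\nu_V|\,K'_V+\nu_V\,|K'_V-\nu'_V|$. Multiplying over $W$ gives
\[
|\mu_{W,Z}|\le\sum_{S\subseteq W}Q_S\otimes Q'_S
\]
for nonnegative measures $Q_S,Q'_S$, each a product with one factor per vertex. On $S$, the factor is $|K_V-\nu_V|$ in $Q_S$ and $K_V$ in $Q'_S$. On $W\setminus S$, it is $\nu_V$ in $Q_S$ and $|K_V-\nu_V|$ in $Q'_S$. Both use $\nu_V$ on $Z$ and $K_V$ at all other vertices.

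Every row of $|K_V-\nu_V|$ sums to at most $2\delta_V$. Summing out the vertices in reverse topological order therefore gives
\[
\sum_cQ_S(c)\le\prod_{V\in S}2\delta_V,\qquad\sum_cQ'_S(c)\le\prod_{V\in W\setminus S}2\delta_V.
\]

\emph{Averaging.} Since $\tau_c\le\sqrt{\tau_c}$, we can take square roots in Equation~\ref{eq:det} and avoid dividing by $P(c)$. Subadditivity of the square root, followed by Cauchy--Schwarz in $c$, yields
\begin{align*}
\Delta(\vec A:\vec B\mid\vec C)=\sum_cP(c)\tau_c
&\le\sum\nolimits^*\sum_{S\subseteq W}\sum_c\sqrt{Q_S(c)Q'_S(c)}\\
&\le\sum\nolimits^*2^{|W|}\prod_{V\in W}\sqrt{2\delta_V}=\sum\nolimits^*\prod_{V\in W}\sqrt{8\delta_V}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}
\begin{proof}
For the first part, apply Lemma~\ref{lem:cells} to the cells $(F,\W\setminus F)$.

For the second, given a rooted set $W$, let $\partial W$ be the vertices of $\W\setminus W$ that touch a block of $\Lambda(W)$. The empty set is rooted. Every $F\subseteq\W$ has a unique largest rooted subset, and that subset is $W$ exactly when $W\subseteq F$ and $F\cap\partial W=\emptyset$. The cells $(W,\partial W)$ therefore form a partition.

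Consider the sets $(\{V\}\cup\Pa(V))\setminus\vec C$ in the DAG $\G^{\W\setminus\partial W}$. If $V\notin\W$ or $V\in\partial W$, this set lies in one block. If $V\in W$, it lies in $\Lambda(W)$. For every other $V$, it is disjoint from $\Lambda(W)$. So no edge of the moral graph leaves $\Lambda(W)$ once $\vec C$ is deleted. Hence $\W\setminus\partial W$ can be connecting only if $\Lambda(W)$ meets $\vec A$, which forces $|W|\ge k$.

It remains to count rooted sets of size $m$. Add a root adjacent to the vertices that touch the block of $Y$, and number the at most $d$ neighbors in $\W$ of each vertex. A spanning tree of a rooted set together with the root is then encoded by a rooted subtree, with $m+1$ vertices, of the infinite $d$-ary tree. The number of such subtrees is the Fuss--Catalan number
\[
\frac1{m+1}\binom{d(m+1)}{m}\le d^m\,\frac{(m+1)^m}{m!}\le(ed)^m.
\]
Since $e\sqrt8<8$, Lemma~\ref{lem:cells} gives $\Delta(\vec A:Y\mid\vec C)\le\sum_{m\ge k}(8d\sqrt\delta)^m$. If $16d\sqrt\delta\le1$, this is at most $2(8d\sqrt\delta)^k\le(16d\sqrt\delta)^k$. Otherwise the claim follows from $\Delta\le1$.
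\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}
\begin{proof}
The size bound follows from the degree bound. The expectation in the statement equals $\Delta(\vec X\setminus\vec X_r:Y\mid\vec X_r)$.

Designate every edge as weak, and let $\nu_V$ be one row of $K_V$. The blocks are single vertices. Each is touched by at most $t+1$ vertices, and each vertex touches at most $t+1$ blocks, so we may take $d=(t+1)^2$. The hypothesis then gives $16d\sqrt\delta\le1/2$.

Blocks touched by the same vertex are at distance at most two. The territory of a rooted set $W$ therefore lies within distance $2|W|$ of $Y$, and can meet $\vec X\setminus\vec X_r$ only if $|W|\ge r$. The second part of Theorem~\ref{thm:weak} applies with $k=r$.
\end{proof}

\end{document}
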